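# Held–Karp-Inspired Pessimistic Estimation for Joins of Binary Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Wang bound the size of a join of binary tables by comparing local entropies with caterpillar moments. We prove an entropy inequality that contains theirs and also applies to *rings*, which are caterpillars whose spines close up into even cycles. A ring moment is a statistic of a single table, and a randomized algorithm approximates it in linear time.

Consider a fixed connected query with $v$ variables, and let $2\tau$ be the Held–Karp value of its graph. The inequality has three consequences.

1. It gives an AGM-like bound in which fractional covers of cuts replace fractional covers of vertices. Suppose that $k\ge\max(2,v-1)$ is fixed, each column has at most $n$ values, and each table comes with a bound between $n$ and $n^2$ on its number of closed walks of length $2k$. Our bound is then worst-case tight up to a constant factor.
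2. On $d$-regular tables over $n$ values, every pessimistic estimator built from degrees and tree counts returns $\Omega(nd^{v-1})$. Ours returns $O(nd^\tau)$ if the second singular values are $O(\sqrt d)$ and $d^{\lceil\tau\rceil}\le n$. The exponent drops whenever the query has a cycle through at least three variables, and it can be as low as $v/2$.
3. For a connected graph $H$ with at least one edge and $k\ge2$, the inequality $\hom(H,G)\le\hom(C_{2k},G)$ holds for all graphs $G$ if and only if the Held–Karp value of $H$ is at most $2k$.

## I. Introduction

A relational database spreads its information over many tables, and answering a query usually means joining several of them. In this paper a table is a nonempty finite binary relation $R\subseteq A\times B$. Our running example is the triangle query

$$
\{(a,b,c): R(a,b),\ S(b,c),\ T(c,a)\}. \tag{1}
$$

In general, a *query* is a connected loopless multigraph $(V,E)$ with $v=|V|\ge2$. Its vertices are called variables and its edges are called atoms. Each atom $e=(i,j)$ carries a table $R_e$. The *join* $J$ consists of the tuples $(x_i)_{i\in V}$ with $(x_i,x_j)\in R_e$ for every atom.

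An optimizer needs to know how large $J$ can be before computing it. A *pessimistic estimator* answers with an upper bound on $|J|$, using statistics collected in advance.

### A. Past Works

Atserias, Grohe, and Marx [1] proved the AGM bound

$$
|J|\le\prod_e|R_e|^{u_e}, \tag{2}
$$

which holds whenever the nonnegative weights $u_e$ add up to at least $1$ at every variable. For (1) it gives $\sqrt{|R||S||T|}$.

Abo Khamis, Ngo, and Suciu [2] brought in maximum degrees. Abo Khamis, Nakos, Olteanu, and Suciu [3] then used all $p$-norms of degree sequences, which count stars. Lin and Wang moved from stars to bi-stars [4] and then to caterpillars [5]. Their longest caterpillar moment is

$$
\mathsf W(R)=\sum_{R(a,b),\,R(c,b),\,R(c,d),\,R(e,d)}\deg(a)^p\deg(b)^q\deg(c)^r\deg(d)^s\deg(e)^t .
$$

Their main result [5, Theorems 6 and 7] says that, for all real $p,q,r,s,t\ge0$, every random row $(X,Y)$ of $R$ satisfies

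$$
(p+r+t+2)H(Y|X)+I(X;Y)+(q+s+3)H(X|Y)\le\ln\mathsf W(R). \tag{3}
$$

It includes analogous inequalities for spines with three and four vertices.

Other estimators use whole degree sequences [6] or inner products of degree vectors from different tables [7]. PartBound [8] stores summaries over a partition of the keys shared between tables, and it treats tree-shaped queries.

The statistics in [1]–[7] have a common limitation. If $R$, $S$, and $T$ are $d$-regular on the same $n$ values, then all degrees and all tree counts are determined by $n$ and $d$. They cannot distinguish an expander from a disjoint union of complete blocks. They therefore cannot certify that (1) has $o(nd^2)$ rows.

Matrix analysis can certify this. The size of (1) is $\operatorname{tr}(RST)$, and Hölder's inequality bounds it by Schatten norms, which count closed walks; see Hatami [9]. This classical argument extends to any query once we choose a closed walk through all its variables, and its quality depends on the length of that walk.

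Mingo and Speicher [10] bound general graph sums using operator norms and the dimension. Comparisons of homomorphism counts by entropy were developed by Kopparty and Rossman [11] and by Szegedy [12], and we use their technique of gluing distributions into Markov chains. Blekherman, Raymond, Razborov, and Wei [13] compare the densities of even cycles with those of Hamiltonian graphs.

### B. This Work's New Contribution

For an integer $k\ge1$ and reals $p,q\ge0$, define the *ring moment*

$$
\mathsf Q_k^{p,q}(R)=\sum\prod_{m=1}^k\deg(a_m)^p\deg(b_m)^q .
$$

The sum is over all $(a_1,b_1,\dots,a_k,b_k)$ with $R(a_m,b_m)$ and $R(a_{m+1},b_m)$ for every $m$, where $a_{k+1}=a_1$. We write $\mathsf Q_k$ for $\mathsf Q_k^{0,0}$.

Theorem 2 is an entropy inequality with a parameter $w\ge1$. At $w=1$ it contains the three caterpillar inequalities of [5]. At $w=2$ it bounds entropies along any walk in the query by ring moments of the individual tables.

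Write $\partial S$ for the set of atoms with exactly one end in $S\subseteq V$. A *cut cover* is a vector $u\in\mathbb R_{\ge0}^E$ such that

$$
\sum_{e\in\partial S}u_e\ge1\qquad\text{for all }\varnothing\ne S\subsetneq V.
$$

Put $|u|=\sum_eu_e$, and let $\tau$ be the minimum of $|u|$ over cut covers. We call $2\tau$ the *Held–Karp value* of the query, as it is their relaxation of the shortest closed walk through all variables [14], [15].

Suppose that some column has at most $n$ values. Theorem 5 shows that every cut cover with $|u|\le k$ gives

$$
|J|\le n\prod_e\Bigl(\frac{\mathsf Q_k(R_e)}{n}\Bigr)^{u_e/k}. \tag{4}
$$

This holds for arbitrary tables, with no regularity assumption and no hidden constant. Thus a fractional tour can replace the actual tour that the trace argument needs. To our knowledge, (4) is new in this generality, as are its tightness (Theorem 7) and the characterization of the graphs dominated by an even cycle (Corollary 8).

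Section II recalls the framework. Section III introduces rings and proves the main inequality. Section IV derives (4) and its tightness. Section V compares rings with trees. Two longer proofs are in the appendices.

## II. The Information-Theoretical Framework

We follow [3], [5]. Assume $J\ne\varnothing$, draw $(X_i)_{i\in V}$ uniformly from $J$, and write $h(U)$ for the entropy of $(X_i)_{i\in U}$. Then $h(V)=\ln|J|$.

### A. Shannon-Type Inequalities

The function $h$ is a *polymatroid*: it is monotone, submodular, and zero on the empty set. We write $h(U|U')=h(U\cup U')-h(U')$. For every polymatroid this quantity is nonnegative, and it can only decrease as $U'$ grows.

### B. Table Statistics for Local Entropies

We regard the two columns $A$ and $B$ of a table as disjoint sets in which every value occurs in some row. The degree of a value is the number of rows containing it. Every random row $(X,Y)$ satisfies

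$$
H(X)\le\ln|A|,\qquad H(Y|X)\le\mathbb E\ln\deg(X)\le\ln\max_a\deg(a), \tag{5}
$$

and likewise with the columns exchanged.

We also use the following form of Jensen's inequality. If $Z$ takes values in a finite set on which $\omega$ is positive, then

$$
H(Z)+\mathbb E\ln\omega(Z)\le\ln\sum_z\omega(z). \tag{6}
$$

Equality holds when the law of $Z$ is proportional to $\omega$.

### C. Linear Programming

The estimator maximizes $h(V)$ over all polymatroids that obey the available constraints. Let $\mathrm{LP}_k$ be the exponential of this maximum when the constraints are

- the domain and maximum-degree bounds in (5);
- any chosen star, bi-star, and caterpillar inequalities;
- the ring constraints (9) below for all walks of at most $k$ steps, with at least the choice $p_e=q_e=0$ included.

Then $|J|\le\mathrm{LP}_k$. Since we only add constraints, $\mathrm{LP}_k$ never exceeds the corresponding bound of [5].

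## III. Counting Rings

### A. The Combinatorial Interpretation

For integers $p$ and $q$, the moment $\mathsf Q_k^{p,q}(R)$ counts side-preserving homomorphisms into $R$ from a *ring*. This is a cycle of length $2k$ with $p$ leaves at each $A$-vertex and $q$ leaves at each $B$-vertex. The letter $\mathsf Q$ depicts a cycle with a leaf.

Let $R^{[p,q]}$ be the $A\times B$ matrix whose entry is $\deg(a)^p\deg(b)^q$ if $(a,b)\in R$ and zero otherwise. Write $\|M\|_s$ for the Schatten norm of $M$, that is, the $\ell_s$-norm of its singular values. With $M=R^{[p/2,q/2]}$, expanding the trace gives

$$
\mathsf Q_k^{p,q}(R)=\operatorname{tr}\bigl((MM^\top)^k\bigr)=\|M\|_{2k}^{2k}.
$$

In particular, $\mathsf Q_1(R)=|R|$ and $\mathsf Q_k^{q,p}(R^\top)=\mathsf Q_k^{p,q}(R)$. Because the matrix under the trace is positive semidefinite, Hutchinson's estimator [16] has small relative error.

**Proposition 1.** *Let $0<\varepsilon,\eta<1$. Using $O(k|R|\varepsilon^{-2}\log(2/\eta))$ arithmetic operations, a randomized algorithm outputs a number that lies between $\mathsf Q_k^{p,q}(R)$ and $(1+\varepsilon)\mathsf Q_k^{p,q}(R)$ with probability at least $1-\eta$.*

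*Proof.* Let $P=(MM^\top)^k$, and let $g$ be a vector of independent uniform signs. We can evaluate $g^\top Pg$ with $2k$ sparse matrix–vector products. Its mean is $\operatorname{tr}P$, and its variance is

$$
2\sum_{a\ne a'}P(a,a')^2\le2\operatorname{tr}(P^2)\le2(\operatorname{tr}P)^2.
$$

By Chebyshev's inequality, an average of $O(\varepsilon^{-2})$ samples has relative error at most $\varepsilon/3$ with probability at least $3/4$. Take the median of $O(\log(2/\eta))$ such averages and divide it by $1-\varepsilon/3$. ∎

Randomness is used only when the statistics are collected. If all stored numbers are overestimates, the resulting bounds are valid for every query.

### B. From Rings to Entropy

The proof of (3) generates a random spine from one random row. We instead allow any random walk through any sequence of tables. We also group the spines by their two ends and raise the weight of each group to the power $w$. When $w=2$, two spines with common ends form a ring.

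**Theorem 2 (main).** *Let $R_1,\dots,R_k$ be tables. Let $(X_0,\dots,X_k)$ be any random tuple with $(X_{m-1},X_m)\in R_m$ for all $m$. For reals $p_m,q_m\ge0$, put*

$$
\begin{aligned}
F_m&=H(X_m|X_{m-1},X_0),\\
B_m&=H(X_{m-1}|X_m,X_0),\\
L_m&=p_mH(X_m|X_{m-1})+q_mH(X_{m-1}|X_m).
\end{aligned}
$$

*For a real $w\ge1$, let $K=R_1^{[p_1/w,\,q_1/w]}\cdots R_k^{[p_k/w,\,q_k/w]}$, where the matrices are padded with zeros so that consecutive index sets agree. Then*

$$
H(X_0)+\sum_{m=1}^k\bigl(F_m+(w-1)B_m+L_m\bigr)\le\ln\sum_{a,z}K(a,z)^w. \tag{7}
$$

*Moreover,*

$$
H(X_0)+\sum_{m=1}^k(F_m+B_m+L_m)\le\frac1k\sum_{m=1}^k\ln\mathsf Q_k^{p_m,q_m}(R_m). \tag{8}
$$

*Proof.* Build a tuple $Y=(Y_0,\dots,Y_k)$ as follows. Let $Y_0$ have the law of $X_0$. Given $Y_0,\dots,Y_{m-1}$, draw $Y_m$ from the law of $X_m$ conditioned on $X_0=Y_0$ and $X_{m-1}=Y_{m-1}$. By induction, $(Y_0,Y_{m-1},Y_m)$ has the same law as $(X_0,X_{m-1},X_m)$.

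Conditioned on $Y_0$, the tuple is a Markov chain, and hence so is its reversal. Write $T=(Y_0,Y_k)$ for its ends. The chain rule, applied forward and backward, gives

$$
H(Y)=H(X_0)+\sum_mF_m,\qquad H(Y|T)=\sum_mB_m.
$$

Give a walk $y$ the weight

$$
\omega(y)=\prod_mR_m^{[p_m/w,\,q_m/w]}(y_{m-1},y_m).
$$

Then $K(a,z)$ is the total weight of the walks from $a$ to $z$. By (5), we have $w\,\mathbb E\ln\omega(Y)\ge\sum_mL_m$.

Apply (6) to $Y$ conditioned on each value of $T$, and average:

$$
\mathbb E\ln K(T)\ge H(Y|T)+\mathbb E\ln\omega(Y).
$$

Now apply (6) to $T$ with the weight $K^w$:

$$
\begin{aligned}
\ln\sum_{a,z}K(a,z)^w&\ge H(T)+w\,\mathbb E\ln K(T)\\
&\ge H(Y)+(w-1)H(Y|T)+\sum_mL_m .
\end{aligned}
$$

This proves (7).

For $w=2$, the right-hand side of (7) is $\ln\|K\|_2^2$. Hölder's inequality for Schatten norms [17] states that $\|M_1\cdots M_k\|_2\le\prod_m\|M_m\|_{2k}$. Applying it to the factors of $K$ proves (8). ∎

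To recover (3), take $w=1$, $k=4$, and the tables $R,R^\top,R,R^\top$. Let $X_0,\dots,X_4$ be the Markov chain whose consecutive pairs are alternately distributed as $(X,Y)$ and $(Y,X)$. Choose $(p_1,p_2,p_3,p_4)=(p,q,r,s)$ and $(q_1,q_2,q_3,q_4)=(0,0,0,t)$. Then (7) is exactly (3). The other two inequalities of [5] are obtained in the same way with $k=2$ and $k=3$.

Without leaves, the constant in (8) is sharp for every table $R$. Let the tables alternate between $R$ and $R^\top$, and take the first half of a uniformly random closed walk of length $2k$ starting in $A$. Given its start, this half is Markov. Its ends have law proportional to $K^2$, and its interior is uniform given the ends. Both uses of (6) are therefore equalities, and $\|K\|_2^2=\mathsf Q_k(R)$.

We now put (8) into the linear program. Choose any variable $o$ as the *root*. For each atom $e=(i,j)$, choose $p_e,q_e\ge0$ and set

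$$
s_e=h(j|i,o)+h(i|j,o),\qquad L_e=p_eh(j|i)+q_eh(i|j).
$$

Consider a walk $e_1,\dots,e_k$ in the query that starts at $o$. It may repeat atoms and cross them in either direction. A backward step uses $R_e^\top$ with $p_e$ and $q_e$ exchanged. Applying (8) to the variables along the walk gives the *ring constraint*

$$
h(o)+\sum_{m=1}^k(s_{e_m}+L_{e_m})\le\frac1k\sum_{m=1}^k\ln\mathsf Q_k^{p_{e_m},q_{e_m}}(R_{e_m}). \tag{9}
$$

Each statistic on the right belongs to a single table. The left side involves entropies of three variables at a time, which the caterpillar inequalities do not.

## IV. Covering Cuts

Fix a root $o$ and a cut cover $u$. We write $u\cdot s$ for $\sum_eu_es_e$. We first bound $h(V)$ in terms of $u\cdot s$, and then bound $u\cdot s$ using one well-chosen walk.

### A. From Cut Covers to Entropy

An *arborescence* is a spanning tree directed away from $o$. We use the following theorem of Edmonds [18]; see also [19, Ch. 52]. Suppose that nonnegative arc weights in a digraph put total weight at least $1$ on the arcs entering each nonempty vertex set that avoids $o$. Then the weights dominate a convex combination of indicator vectors of arborescences.

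**Lemma 3.** *There are numbers $f_e^+,f_e^-\in[0,u_e]$ with $\sum_e(f_e^++f_e^-)=v-1$ such that the vector $(\max(f_e^+,f_e^-))_e$ is a cut cover and every polymatroid satisfies*

$$
h(V)\le h(o)+\sum_{e=(i,j)}\bigl(f_e^+h(j|i,o)+f_e^-h(i|j,o)\bigr)\le h(o)+u\cdot s. \tag{10}
$$

*Proof.* Replace each atom by two opposite arcs of weight $u_e$, and apply Edmonds's theorem. Let $f_e^+$ and $f_e^-$ be the weights of $i\to j$ and $j\to i$ in the resulting convex combination.

Every arborescence has $v-1$ arcs and enters every nonempty set that avoids $o$. This gives the first two claims.

Order the variables of an arborescence with parents before children. The chain rule and submodularity give $h(V|o)\le\sum_{i\to j}h(j|i,o)$, where the sum is over its arcs. Averaging proves (10). ∎

### B. From Cut Covers to Walks

The next lemma lets a fractional tour stand in for an actual one. The walk it produces need not visit all the variables.

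**Lemma 4.**

*(a) If the atoms have lengths $\sigma_e\ge0$, then every variable is reached from $o$ by a path of length at most $u\cdot\sigma$.*

*(b) For any real numbers $\delta_e$ and any integer $k\ge1$, some walk $e_1,\dots,e_k$ from $o$ satisfies*

$$
\sum_{m=1}^k\delta_{e_m}\le u\cdot\delta+(k-|u|)\min_e\delta_e .
$$

*Proof.* (a) Let $D(i)$ be the distance from $o$ to $i$. For $0\le\rho<\max_iD(i)$, the set $\{i:D(i)>\rho\}$ is nonempty and avoids $o$. Its boundary thus has $u$-weight at least $1$. Integrating over $\rho$ gives

$$
\max_iD(i)\le\sum_{e=(i,j)}u_e|D(i)-D(j)|\le u\cdot\sigma .
$$

(b) Let $e^*$ minimize $\delta_e$, and put $\sigma_e=\delta_e-\delta_{e^*}\ge0$. Follow the path from (a) to an end of $e^*$, and then go back and forth along $e^*$ forever. Since $\sigma_{e^*}=0$, this infinite walk has $\sigma$-length at most $u\cdot\sigma$. So do its first $k$ steps. Their $\delta$-sum is therefore at most

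$$
k\delta_{e^*}+u\cdot\sigma=u\cdot\delta+(k-|u|)\delta_{e^*}.\qquad\blacksquare
$$

### C. The Held–Karp Bound

**Theorem 5.** *Let $u$ be a cut cover with $|u|\le k$. Every polymatroid that obeys (9) for all $k$-step walks from $o$ satisfies*

$$
\frac{|u|}{k}h(o)+h(V|o)+\sum_eu_eL_e\le\sum_e\frac{u_e}{k}\ln\mathsf Q_k^{p_e,q_e}(R_e). \tag{11}
$$

*In particular, if some column has at most $n$ values, then*

$$
|J|\le\mathrm{LP}_k\le n\prod_e\bigl(\mathsf Q_k(R_e)/n\bigr)^{u_e/k}.
$$

*Proof.* Set $\delta_e=\frac1k\ln\mathsf Q_k^{p_e,q_e}(R_e)-s_e-L_e$. Constraint (9) says that every $k$-step walk from $o$ has $\delta$-sum at least $h(o)$. We have $k\ge|u|$ and $\min_e\delta_e\le u\cdot\delta/|u|$. Hence Lemma 4(b) gives

$$
h(o)\le\frac{k}{|u|}\,u\cdot\delta .
$$

Multiply by $|u|/k$, and use $h(V|o)\le u\cdot s$ from (10). This proves (11).

For the last claim, take $p_e=q_e=0$ and let $o$ be the variable of the given column. Add the inequality $(1-|u|/k)h(o)\le(1-|u|/k)\ln n$ to (11). ∎

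### D. Tightness

The linear programming dual of covering cuts is packing them. Appendix A turns a packing into a database and proves the following.

**Lemma 6.** *Fix a query and an integer $k\ge2$. There is a constant $c>0$ with the following property. For all reals $n\ge1$ and $d_e\ge1$ with $d_e^k\le n$, there is a database over a set of at most $n$ values in which*

- *every degree in $R_e$ is at most $d_e$;*
- *$\mathsf Q_k(R_e)\le nd_e^k$;*
- *$|J|\ge c\,n\min_u\prod_ed_e^{u_e}$, where the minimum is over cut covers.*

**Theorem 7.** *Fix a query and an integer $k\ge\max(2,v-1)$. Let $n\le M_e\le n^2$ for every atom. Among the databases with at most $n$ values per column and $\mathsf Q_k(R_e)\le M_e$, the largest join has size*

$$
\Theta\Bigl(n\min_u\prod_e(M_e/n)^{u_e/k}\Bigr),
$$

*where the minimum is over cut covers. The constant in the upper bound is $1$, and the constant in the lower bound depends only on the query and $k$.*

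*Proof.* The product is nondecreasing in each $u_e$. By Lemma 3, every cut cover dominates one of total weight at most $v-1\le k$. So Theorem 5 applies to some minimizer, which gives the upper bound. The lower bound is Lemma 6 with $d_e=(M_e/n)^{1/k}$. ∎

The simulations in [5] count homomorphisms from a small graph $H$ to a large graph $G$. This is the case in which every atom carries the adjacency relation of $G$. Here we obtain an exact criterion.

**Corollary 8.** *Let $H$ be a connected simple graph with at least one edge and Held–Karp value $2\tau$. Let $k\ge2$ be an integer. Then $\hom(H,G)\le\hom(C_{2k},G)$ holds for every finite simple graph $G$ if and only if $\tau\le k$.*

*Proof.* Suppose $\tau\le k$. We may assume that $G$ has an edge. Scale an optimal cut cover up to $|u|=k$, and apply Theorem 5. The powers of $n$ cancel, and the adjacency relation has $\mathsf Q_k=\hom(C_{2k},G)$.

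Suppose $\tau>k$. Apply Lemma 6 to $H$ with $d_e=d$ and $n=d^k$. Let the vertices of $G$ be the pairs of a variable and a value. Join $(i,a)$ to $(j,b)$ whenever $e=(i,j)$ is an atom and $(a,b)\in R_e$. Then $\hom(H,G)\ge|J|\ge cnd^\tau$.

The adjacency matrix of $G$ is a sum of $2|E|$ blocks, each of Schatten $2k$-norm at most $(nd^k)^{1/(2k)}$. The triangle inequality gives $\hom(C_{2k},G)\le(2|E|)^{2k}nd^k$. This is smaller than $\hom(H,G)$ for large $d$. ∎

For example, the Petersen graph has fifteen edges and is $3$-edge-connected, so $u_e=1/3$ is a cut cover of weight $5$. Hence

$$
\hom(\mathrm{Petersen},G)\le\hom(C_{10},G)\qquad\text{for every }G,
$$

although no closed walk of ten steps visits all ten vertices of the Petersen graph.

## V. Comparison

Call a pessimistic estimator *tree-based* if it sees only the query, the degree of each value in each table, and homomorphism counts of trees. The trees may have any size, mix edges from different tables, and carry real powers of degrees as weights. The estimator may combine this information in any way.

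Call a database *$(n,d)$-regular* if every table has $\{1,\dots,n\}$ as both columns and all its degrees equal $d$.

**Theorem 9.** *Consider an $(n,d)$-regular database in which every table has second singular value at most $\lambda\le d$.*

*(a) Every tree-based estimator returns at least $n(d/2)^{v-1}$.*

*(b) If the query has a cycle through at least three variables, then*

$$
\mathrm{LP}_v\le nd^{v-1}\sqrt{d/n+\lambda^2/d^2}.
$$

*(c) If $\lambda\le C\sqrt d$ and $d^{\lceil\tau\rceil}\le n$, then $\mathrm{LP}_v\le(1+C^{2\lceil\tau\rceil-2})\,nd^\tau$.*

*Proof.* (a) A tree-based estimator receives the same input on all $(n,d)$-regular databases. In one of them, every table consists of the pairs $(a,b)$ with

$$
b-a\in\{-\lfloor(d-1)/2\rfloor,\dots,\lceil(d-1)/2\rceil\}\pmod n .
$$

Its join contains every tuple with $x_i-x_o\in\{0,\dots,\lfloor(d-1)/2\rfloor\}$ modulo $n$ for all $i$. There are at least $n(d/2)^{v-1}$ such tuples.

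(b) The largest singular value of each table is $d$, and the squared singular values sum to $nd$. Therefore

$$
\mathsf Q_k\le nd^{2k-1}\qquad\text{and}\qquad\mathsf Q_k\le d^{2k}+nd\lambda^{2k-2}. \tag{12}
$$

Let $U$ be the variable set of a cycle of length $\ell\ge3$, and choose $o\in U$. The chain rule in both directions around the cycle gives $2h(U)\le2h(o)+\sum s_e$, summed over the atoms of the cycle.

Split the cycle into two walks from $o$, with $\lfloor\ell/2\rfloor$ and $\lceil\ell/2\rceil\ge2$ steps. Apply (9) to both. Use the first bound of (12) for the first walk and the second bound for the second:

$$
2h(U)\le\ln\bigl(n^2d^{2\ell-2}(d/n+\lambda^2/d^2)\bigr).
$$

Since the query is connected, each remaining variable adds at most $\ln d$ to the entropy.

(c) With $k=\lceil\tau\rceil$, inequality (12) gives $\mathsf Q_k\le(1+C^{2k-2})nd^k$. Apply Theorem 5 to an optimal cut cover. ∎

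The spectral hypothesis is the typical case. For fixed $\alpha>0$ and $n^\alpha\le d\le n/2$, a uniformly random $d$-regular table has second singular value $O(\sqrt d)$ with probability tending to one [20]. So for $n^\alpha\le d\le n^{1-\alpha}$ and every query in (b), rings beat all tree-based estimators by a power of $n$ on almost all $(n,d)$-regular databases.

Summing over singleton cuts shows that $\tau\ge v/2$. Equality holds for Hamiltonian queries, and for $r$-regular $r$-edge-connected queries by taking $u_e=1/r$. If the query has a cycle of length $\ell\ge3$, put weight $1/2$ on its atoms and weight $1$ on $v-\ell$ atoms that attach the other variables. This shows that $\tau\le v-\ell/2<v-1$.

The table lists the exponents of $d$ in (a) and (c) for some queries.

| Query | Trees: $v-1$ | Rings: $\tau$ |
|---|---|---|
| Triangle | 2 | 3/2 |
| $C_4$, $K_4$ | 3 | 2 |
| $C_5$, $K_5$ | 4 | 5/2 |
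| $K_{2,3}$ | 4 | 3 |
| Petersen graph | 9 | 5 |

Many tables lie between expanders and unions of complete blocks. We measure their position by a number $t\in[1,d]$, defined for $k\ge2$ by $\mathsf Q_k=nd^kt^{k-1}$. By combining rings with degrees, the linear program is nearly optimal throughout this range.

**Theorem 10.** *Fix a query and an integer $k\ge2v$, and let $1\le t\le d$. Consider the databases with at most $n$ values per column, all degrees at most $d$, and $\mathsf Q_k(R_e)\le nd^kt^{k-1}$. Put*

$$
\mathcal B=n\,d^{\tau}\,t^{\,v-1-\tau}.
$$

*(a) Every such database satisfies $|J|\le\mathrm{LP}_k\le t^{v^2/k}\mathcal B$. If $\tau=v/2$, then $\mathrm{LP}_k\le\mathcal B$.*

*(b) If $nt^{k-1}\ge d^k$, then some such database has $|J|\ge c\mathcal B$, where $c>0$ depends only on the query and $k$.*

The proof is in Appendix B. A $d$-regular table on $n$ values satisfies $\max(nd^k,d^{2k})\le\mathsf Q_k\le nd^{2k-1}$. Its own value of $t$ therefore meets all the conditions on $t$ in the theorem, whatever its density.

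## VI. Conclusion

The caterpillar inequalities belong to a larger family that also contains ring inequalities. Ring moments remain single-table statistics that can be approximated in linear time. They detect structure that no tree count can, and the resulting bound is governed by the Held–Karp relaxation of the query.

These results have four limits.

- They concern binary tables only, and we report no experiments.
- The linear-time algorithm is randomized, whereas caterpillar moments are computed exactly.
- Tightness refers to the worst database with the stated statistics. A particular database may have a much smaller join.
- An execution plan matching (4) is unlikely to exist in general.

To explain the last point, consider $n$-vertex graphs of maximum degree at most $\sqrt n$ with at most $n^2$ four-cycles. Jin and Xu [21] show that, under the 3SUM hypothesis, deciding which edges of such a graph lie in triangles takes $n^{2-o(1)}$ time. These graphs have $\mathsf Q_2=O(n^2)$, so (4) with $u_e=1/2$ bounds their triangle join by $O(n^{7/4})$.

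## Appendix A. From Cut Packings to Large Joins

We prove Lemma 6. Building a database from a dual solution follows [1]. Our tables are Cayley graphs generated by sumsets in characteristic two, a device familiar from Alon's pseudorandom graphs [22].

**Parameters.** Fix a root $o$, and let $\mathcal S$ be the family of nonempty subsets of $V\setminus\{o\}$. By linear programming duality, there are numbers $y_S\ge0$, indexed by $\mathcal S$, such that

$$
\sum_{S:\,e\in\partial S}y_S\le\ln d_e\quad\text{for all }e,\qquad\sum_Sy_S=\min_u\sum_eu_e\ln d_e .
$$

Put $\gamma=((2k-1)!!)^{|\mathcal S|}$ and $\kappa=4|E|(\gamma+1)$.

If $n<32\kappa|E|^2$, then $n\min_u\prod_ed_e^{u_e}\le n^{1+|E|}$ is bounded by a constant. In that case, let every table consist of the single row $(0,0)$.

Otherwise, choose a vector space $\Omega$ over $\mathbb F_2$ with $n/(2\kappa)<|\Omega|\le n/\kappa$. Then $|\Omega|>16|E|^2$. Define

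$$
m_S=\max\bigl(1,\lfloor \exp(y_S)/\kappa\rfloor\bigr),\qquad D_e=\prod_{S:\,e\in\partial S}m_S .
$$

We have $\exp(y_S)/(2\kappa)\le m_S\le\exp(y_S)$, and hence $D_e\le d_e$. If $D_e>1$, then one of its factors is at most $\exp(y_S)/\kappa$, so $D_e\le d_e/\kappa$. Since $k\ge2$, it follows that

$$
D_e^k\le\max(1,n/\kappa^2)\le|\Omega|. \tag{13}
$$

**Tables.** For $S\in\mathcal S$ and $1\le a\le m_S$, draw *generators* $g_{S,a}\in\Omega$ independently and uniformly.

An *$e$-label* chooses an index $a_S\in\{1,\dots,m_S\}$ for each $S$ with $e\in\partial S$. Its *value* is the sum of the chosen generators. There are $D_e$ such labels. Let $\Gamma_e$ be the set of their values, and put

$$
R_e=\{(x,x+g):x\in\Omega,\ g\in\Gamma_e\}.
$$

All degrees in $R_e$ equal $|\Gamma_e|\le d_e$.

**Ring moments.** The moment $\mathsf Q_k(R_e)$ is $|\Omega|$ times the number of $2k$-tuples from $\Gamma_e$ that sum to zero. It is thus at most $|\Omega|$ times the number of $2k$-tuples of $e$-labels whose values sum to zero.

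First consider the tuples of labels that use every generator an even number of times. For each $S$, the $2k$ positions can be paired so that paired positions have equal indices. This leaves at most $(2k-1)!!\,m_S^k$ choices for that $S$, and at most $\gamma D_e^k$ tuples in all.

Every other tuple uses some generator an odd number of times, so its sum is uniform in $\Omega$. By (13),

$$
\mathbb E\,\mathsf Q_k(R_e)\le\gamma|\Omega|D_e^k+D_e^{2k}\le(\gamma+1)|\Omega|D_e^k\le\frac{nd_e^k}{4|E|}.
$$

By Markov's inequality and a union bound, with probability at least $3/4$ every table satisfies $\mathsf Q_k(R_e)\le nd_e^k$.

**Join size.** A *full label* $a$ chooses an index $a_S$ for every $S\in\mathcal S$. Given $a$ and $x\in\Omega$, set

$$
x_i=x+\sum_{S\ni i}g_{S,a_S}\qquad(i\in V).
$$

For an atom $e=(i,j)$, the sum $x_i+x_j$ is the value of the $e$-label obtained by restricting $a$. So this tuple belongs to $J$.

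Call $a$ *good* if, for every atom $e$, no other $e$-label has the same value as the restriction of $a$. Two distinct $e$-labels have equal values with probability $1/|\Omega|$. By (13), a given full label fails to be good with probability at most

$$
\sum_eD_e/|\Omega|\le|E|\,|\Omega|^{-1/2}<1/4 .
$$

By Markov's inequality, with probability at least $1/2$, at least half of the full labels are good. Fix generators for which this event and all the moment bounds hold.

When $a$ is good, the tuple $(x_i)$ determines the pair $(x,a)$. Indeed, $x=x_o$, each sum $x_i+x_j$ determines the corresponding $e$-label, and each $\partial S$ contains an atom because the query is connected. Therefore

$$
|J|\ge\tfrac12|\Omega|\prod_Sm_S\ge\tfrac12(2\kappa)^{-|\mathcal S|-1}\,n\exp\Bigl(\sum_Sy_S\Bigr).
$$

This proves Lemma 6. ∎

## Appendix B. Combining Rings with Degrees

We prove Theorem 10. Let $h$ be feasible for $\mathrm{LP}_k$, fix a root $o$, and let $u$ be a cut cover with $|u|=\tau$. Write $a=\ln d$, $b=\ln t$, and $s^*=\max_es_e$.

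**Upper bound.** Take $f_e^\pm$ from Lemma 3. The vector of maxima is a cut cover dominated by $u$, so minimality forces $u_e=\max(f_e^+,f_e^-)$. Put $z_e=\min(f_e^+,f_e^-)$. Then $|z|=v-1-\tau\le v/2$.

Define

$$
\sigma_e=\max(0,a-s_e),\qquad\mu=\max(0,s^*-a-b),\qquad Z=\ln n-h(o)+u\cdot\sigma\ge0 .
$$

Each of the two summands of $s_e$ is at most $\min(a,s_e)=a-\sigma_e$. Also, $s_e\le a-\sigma_e+b+\mu$. The first inequality in (10) now gives

$$
\begin{aligned}
h(V)&\le h(o)+\sum_e\bigl(z_es_e+(u_e-z_e)(a-\sigma_e)\bigr)\\
&\le h(o)+\tau a-u\cdot\sigma+|z|(b+\mu)\\
&=\ln\mathcal B-Z+|z|\mu .
\end{aligned}\tag{14}
$$

If $\mu=0$, the bound follows.

Otherwise $s^*=a+b+\mu$. By Lemma 4(a), a path with $\ell<v$ steps and $\sigma$-length at most $u\cdot\sigma$ leads from $o$ to an end of an atom attaining $s^*$. Extend it to $k$ steps by going back and forth along that atom. Since $s_e\ge a-\sigma_e$, constraint (9) implies

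$$
h(o)+\ell a-u\cdot\sigma+(k-\ell)(a+b+\mu)\le\ln n+ka+(k-1)b .
$$

Hence $(k-\ell)\mu\le Z+vb$. Using $k-\ell\ge k/2$ and $|z|\le v/2$, we get

$$
|z|\mu\le\frac vk(Z+vb)\le Z+\frac{v^2}{k}b .
$$

Substituting into (14) proves $\mathrm{LP}_k\le t^{v^2/k}\mathcal B$.

**The case $\tau=v/2$.** Apply Lemma 4(b) with $\delta_e=-s_e$ to walks of $j$ steps, for $j=1$ and $j=k$. Together with (9) and $\mathsf Q_1(R_e)\le nd$, it gives

$$
h(o)+u\cdot s+(j-\tau)s^*\le\ln n+ja+(j-1)b\qquad(j=1,k).
$$

Both sides are affine in $j$, so the inequality also holds at $j=\tau\in[1,k]$. By (10), we obtain $h(V)\le\ln(nd^\tau t^{\tau-1})$. This equals $\ln\mathcal B$ when $\tau=v/2$.

**Lower bound.** The hypothesis of (b) says that $(d/t)^k\le n/t$. Apply Lemma 6 with $n/t$ in place of $n$ and with $d_e=d/t$. Then replace each value by $\lfloor t\rfloor$ copies, and each row by all $\lfloor t\rfloor^2$ pairs of copies.

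The new database has at most $n$ values and degrees at most $d$. Its ring moments satisfy

$$
\mathsf Q_k(R_e)\le(n/t)(d/t)^kt^{2k}=nd^kt^{k-1}.
$$

Its join has size at least $c\,(n/t)(d/t)^\tau(t/2)^v=2^{-v}c\,\mathcal B$. This proves Theorem 10. ∎
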